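\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}

\title{Quasi-Polynomial Bounds on Flattening Ranks and Approximate\\
Complex CP Rank via Logarithmically Many Flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Tensor Trace Norm (GTTN) penalizes all $2^{p-1}-1$ flattenings of a $p$-way tensor so that no low-rank structure is missed. We show that the $\lceil\log_2p\rceil$ flattenings given by the binary digits of the axis indices already control all the others, up to a quasi-polynomial loss that does not depend on the sizes of the axes. First, if these flattenings of a real or complex tensor have rank at most $r$, then every flattening has rank at most $\exp(O(\log^3p\,\log^2r))$. Second, if the tensor has unit Frobenius norm and these flattenings have average trace norm at most $K$, then it is within distance $\varepsilon$ of a sum of $\exp(O(\log^5(pK/\varepsilon)))$ complex rank-one tensors. For the GTTN with uniform weights the exponent $5$ drops to $3$. No smaller family of flattenings gives any dimension-free bound, and the Tucker and tensor-train flattenings together lose exponentially in $p$. For the binary flattenings a superpolynomial loss is unavoidable, although we do not determine the best exponents.
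\end{abstract}

\section{Introduction}

Low-rank tensors are a standard way to share parameters among learning tasks. The usual convex surrogate for low rank is an overlapped trace norm, which reshapes the tensor into several matrices, called flattenings, and adds up their trace norms. For a tensor with $p$ axes, the Tucker trace norm uses $p$ flattenings and the Tensor-Train (TT) trace norm uses $p-1$. \citet{zzw20} observed that both choices overlook some low-rank structures. They proposed the Generalized Tensor Trace Norm (GTTN), a convex combination over all $2^{p-1}-1$ flattenings, and applied it with $p\le5$.

Their proposal leaves two questions open. The first is how many flattenings are needed, since the full list is too long for tensors of high order. The second is what a small GTTN says about the tensor itself. Small ranks along a tree of flattenings yield a tree decomposition \citep{grasedyck10,oseledets11}, but the flattenings in the GTTN cross each other. The basic reason for all of them to have low rank is a short CP decomposition, that is, a short sum of rank-one tensors. Yet the CP decomposition obtained by expanding a tree decomposition can have exponentially many terms in $p$.

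In this paper, we answer both questions up to a quasi-polynomial loss. For each $j$, split the axes according to the $j$th binary digit of their index. This gives $\lceil\log_2p\rceil$ flattenings, the least number that can separate every pair of axes. We prove that if they have rank at most $r$, then all flattenings have rank at most $\exp(O(\log^3p\,\log^2r))$. This follows from a rank inequality for arbitrary Boolean combinations of sets of axes. We then prove that if a tensor of unit Frobenius norm has average trace norm at most $K$ on the same flattenings, it is $\varepsilon$-close to a tensor of complex CP rank $\exp(O(\log^5(pK/\varepsilon)))$. The proof also covers the GTTN with uniform weights, and any weights that separate every pair of axes with constant probability. Consequently, a convex program with $\lceil\log_2p\rceil$ trace norms determines the approximate complex CP rank, up to a quasi-polynomial loss in the rank and a factor of two in the error.

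All bounds are independent of the sizes of the axes. They are aimed at high order, and they are not numerically useful for $p\le 5$. They are also structural statements, so they do not remove the known lower bounds on the sample complexity of trace norm minimization \citep{mhwg14}.

\section{Existing Results on Families of Flattenings}

Let $\W\in\CC^{d_1}\otimes\cdots\otimes\CC^{d_p}$ be nonzero, with $p\ge2$. Real tensors are included, as the ranks and trace norms of their flattenings do not change over $\CC$. For $\bs\subseteq[p]=\{1,\ldots,p\}$ with complement $\neg\bs$, the flattening $\W_{\bs}$ is the matrix whose rows are indexed by the axes in $\bs$ and whose columns are indexed by the axes in $\neg\bs$. Its rank is $r(\bs)$, so $r(\bs)=r(\neg\bs)$ and $r(\emptyset)=1$. We write $\|\cdot\|_*$ for the matrix trace norm and $\|\cdot\|_F$ for the Frobenius norm, and a unit tensor is one with $\|\W\|_F=1$. The symbol $\log$ means $\log_2$.

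\subsection{Tensor Trace Norms}

Given a probability vector $\bm\alpha$ on the nonempty proper subsets of $[p]$, the GTTN of \citet{zzw20} is
\begin{equation}
\vertiii{\W}_{\bm\alpha}=\sum_{\bs}\alpha_{\bs}\|\W_{\bs}\|_*.\label{eq_gttn}
\end{equation}
It is at least $\|\W\|_F$. The Tucker trace norm puts its weight on the sets $\{a\}$, and the TT trace norm puts its weight on the sets $[a]$. If $\W$ has CP rank $R$, every flattening has rank at most $R$, and so
\begin{equation}
\vertiii{\W}_{\bm\alpha}\le\sqrt R\,\|\W\|_F.\label{eq_easy}
\end{equation}
We will prove an approximate converse to Eq.~(\ref{eq_easy}). Earlier results on CP rank at arbitrary order start from a bound on that rank. \citet{dk14} showed that bounded border rank is defined by equations of bounded degree, and \citet{eu21} found the worst rank-one approximation error for real tensors of rank two.

\subsection{Rank Inequalities}

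\citet{chlw14} proved inequalities between the ranks of crossing flattenings, including $r(\bs\cap\bt)\le r(\bs)r(\bt)$. They conjectured the same bound for the symmetric difference, and \citet{scsh23} proved it. That is, every complex tensor satisfies
\begin{equation}
r(\bs\triangle\bt)\le r(\bs)\,r(\bt)\qquad\text{for all }\bs,\bt\subseteq[p].\label{eq_scsh}
\end{equation}
In their notation this reads $r(\rho_{BC})\le r(\rho_{AB})r(\rho_{AC})$, with $A=\bs\cap\bt$, $B=\bs\setminus\bt$ and $C=\bt\setminus\bs$. These inequalities can be iterated along a Boolean formula, at the price of one factor for each leaf. However, most Boolean functions of $n$ variables need $\Omega(2^n/\log n)$ leaves. Starting from $\log p$ flattenings, iteration therefore gives an exponent that is nearly linear in $p$.

\subsection{Entropy Inequalities}

For a unit tensor, let $H(\bs)=-\sum_i\lambda_i\ln\lambda_i$, where the $\lambda_i$ are the eigenvalues of $\W_{\bs}\W_{\bs}^*$. Jensen's inequality gives
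\begin{equation}
H(\bs)\le2\ln\|\W_{\bs}\|_*.\label{eq_jensen}
\end{equation}
A set function $f$ on $[p]$ is a \emph{connectivity function} if $f(\emptyset)=0$, $f(\bs)=f(\neg\bs)$, and $f$ is submodular, meaning $f(\bs\cap\bt)+f(\bs\cup\bt)\le f(\bs)+f(\bt)$. Such a function is nonnegative. By strong subadditivity \citep{lr73}, $H$ is a connectivity function.

A few values of a submodular function are known to control the rest. \citet{razborov92} showed that submodular complexity measures of Boolean functions of $n$ variables are $O(n)$. \citet{cuv26} studied fixed families of sets on which every nonnegative submodular function attains a good fraction of its maximum, and \citet{auv26} came arbitrarily close to the optimal fraction with families of polynomial size. These results apply to $H$. They do not apply to $\log r(\bs)$, which is not submodular, and small entropy does not bound the exact rank.

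\section{Binary Tensor Trace Norm}

This section begins with the obstacles that any small family of flattenings has to avoid. It then defines the binary family and states the two main bounds.

\subsection{Analysis on Existing Choices of Flattenings}

Say that a unit tensor is \emph{$m$-flat} if one of its flattenings has exactly $m$ nonzero singular values, all equal. By the Eckart--Young theorem, every tensor within Frobenius distance $\varepsilon$ of an $m$-flat tensor has CP rank at least $(1-\varepsilon^2)m$. The following examples rule out the usual families and all very small ones.\footnote{The appendix contains the proofs.}

\begin{theorem}\label{thm_obstacles}
\begin{enumerate}[(i)]
\item For even $p$, there is a $2^{p/2}$-flat tensor whose Tucker and TT flattenings all have rank at most $2$.
\item For any family of fewer than $\log p$ subsets of $[p]$ and any positive integer $m$, there is an $m$-flat tensor of order $p$ with rank one on every set of the family.
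\end{enumerate}
\end{theorem}

\subsection{BTTN}

Let $n=\lceil\log p\rceil$, and for $j\in[n]$ let
\begin{equation*}
\bb_j=\{a\in[p]:\ \text{the $j$th binary digit of $a-1$ equals $1$}\}.
\end{equation*}
Every subset of $[p]$ is a Boolean combination of $\bb_1,\ldots,\bb_n$, that is, it can be built from them by unions, intersections and complements. We define the Binary Tensor Trace Norm (BTTN) as
\begin{equation*}
\vertiii{\W}_{\mathrm{bin}}=\frac1n\sum_{j=1}^n\|\W_{\bb_j}\|_*.
\end{equation*}
It is a special case of Eq.~(\ref{eq_gttn}), with as few terms as Theorem \ref{thm_obstacles}(ii) allows. It cannot give bounds that are polynomial uniformly in the order, as the next example shows.

\begin{theorem}\label{thm_lower}
For every $p\ge2$ and every positive integer $r$, there is an $r^n$-flat tensor of order $p$ with $r(\bb_j)=r$ for all $j$ and $\vertiii{\W}_{\mathrm{bin}}=\sqrt r$.
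\end{theorem}

\subsection{Bound on Flattening Ranks}

A connectivity function is the maximum of the additive functions of total mass zero that lie below it. The log-rank has this property too, even though it is not submodular. For $w\in\mathbb{R}^p$, write $w(\bs)=\sum_{a\in\bs}w_a$ and define
\begin{equation*}
B(\W)=\big\{w\in\mathbb{R}^p:\ w([p])=0,\ \ |w(\bs)|\le\log r(\bs)\ \text{for all }\bs\subseteq[p]\big\}.
\end{equation*}

\begin{theorem}\label{thm_support}
Every nonzero complex tensor satisfies $\log r(\bt)=\max_{w\in B(\W)}w(\bt)$ for all $\bt\subseteq[p]$. In particular, if the indicator vectors satisfy $\mathbf{1}_{\bt}=c_0\mathbf{1}_{[p]}+\sum_{j\ge1}c_j\mathbf{1}_{\bs_j}$ with real coefficients, then
\begin{equation*}
r(\bt)\le\prod_{j\ge1}r(\bs_j)^{|c_j|}.
\end{equation*}
\end{theorem}

Our first main result combines the proof of Theorem \ref{thm_support} with Parseval's identity and a counting argument.

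\begin{theorem}\label{thm_rank}
Let $\W$ be a nonzero complex tensor, let $\bs_1,\ldots,\bs_n$ be any $n\ge1$ subsets of $[p]$, and put $L=\sum_{j=1}^n\log r(\bs_j)$. Every Boolean combination $\bt$ of $\bs_1,\ldots,\bs_n$ satisfies
\begin{equation*}
\log r(\bt)\le\min\Big\{2(n+2)L^2+1,\ \ 7L^3,\ \ 2^{(n-1)/2}L\Big\}.
\end{equation*}
In particular, if the $\lceil\log p\rceil$ binary flattenings have rank at most $r$, then every flattening has rank at most $\exp(O(\log^3p\,\log^2r))$.
\end{theorem}

Theorem \ref{thm_rank} has a direct meaning for tensor formats. For each $j$, order the axes so that those in $\bb_j$ come first. A tensor whose TT ranks are polynomial in $p$ for these $\lceil\log p\rceil$ orderings has quasi-polynomial ranks for all $p!$ orderings and all dimension trees.

\subsection{Bound on the Approximate CP Rank}

We now pass from ranks to trace norms and allow general weights. For $c\ge1$, call $\bm\alpha$ \emph{$c$-dominating} if $f(\bt)\le c\sum_{\bs}\alpha_{\bs}f(\bs)$ for every connectivity function $f$ and every $\bt\subseteq[p]$. The next theorem supplies examples. Its first part is Razborov's bound with an explicit constant, and its second part is the random-set bound of \citet{fmv11}.

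\begin{theorem}\label{thm_weights}
\begin{enumerate}[(i)]
\item The weights of the BTTN are $\lceil\log p\rceil$-dominating.
\item The uniform weights on all flattenings are $2$-dominating.
\item Suppose that for all $a\ne b$, the sets containing exactly one of $a$ and $b$ have total weight at least $\theta>0$. Then $\bm\alpha$ is $c$-dominating with $c=1+(1+2\ln p)/\theta$.
\end{enumerate}
\end{theorem}

Our second main result turns a small norm into a short decomposition with bounded coefficients.

\begin{theorem}\label{thm_cp}
Let $\bm\alpha$ be $c$-dominating, let $\W$ be a unit tensor with $\vertiii{\W}_{\bm\alpha}\le K$, and let $0<\varepsilon<1$. There are complex rank-one tensors $\mathcal{U}_1,\ldots,\mathcal{U}_R$ such that
\begin{equation*}
\Big\|\W-\sum_{i=1}^R\mathcal{U}_i\Big\|_F\le\varepsilon,\qquad\sum_{i=1}^R\|\mathcal{U}_i\|_F^2\le1,
\end{equation*}
and, for an absolute constant $C$,
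\begin{equation*}
\log R\le C\,c^2\,\log\frac2\varepsilon\,\log\frac{2K}\varepsilon\,\log\frac{2pK}\varepsilon.
\end{equation*}
\end{theorem}

Thus $\log R=O(\log^5(pK/\varepsilon))$ for the BTTN, and $\log R=O(\log^3(pK/\varepsilon))$ for the uniform GTTN. For the BTTN, Theorem \ref{thm_lower} shows that $R\ge(1-\varepsilon^2)K^{2\lceil\log p\rceil}$ can be necessary.

The result also bears on learning the weights. \citet{zzw20} showed that minimizing over all $\bm\alpha$ selects a single flattening, which for $p\ge3$ gives no bound by Theorem \ref{thm_obstacles}(ii). The hypothesis of Theorem \ref{thm_weights}(iii) consists of $\binom p2$ linear constraints on $\bm\alpha$. Any weights learned under those constraints keep the guarantee.

For a unit tensor $\W$, let $R_\varepsilon$ be the least complex CP rank and $K_\varepsilon$ the least BTTN of a tensor within Frobenius distance $\varepsilon$ of $\W$. Finding $K_\varepsilon$ is a convex problem.

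\begin{corollary}\label{cor_convex}
For every unit tensor and $0<\varepsilon\le1/2$,
\begin{equation*}
R_\varepsilon\ge K_\varepsilon^2\qquad\text{and}\qquad R_{2\varepsilon}\le\exp\big(O(\log^5(pK_\varepsilon/\varepsilon))\big).
\end{equation*}
\end{corollary}

\begin{remark}\rm
Complex factors are needed in Theorem \ref{thm_cp} even when $\W$ is real. The unit tensor $2^{-(p-1)/2}\,\mathrm{Re}\,(e_1+ie_2)^{\otimes p}$ has all flattening ranks at most $2$. Its inner product with any real unit rank-one tensor is at most $2^{-(p-1)/2}$. A real decomposition with error $1/2$ and $\sum_i\|\mathcal{U}_i\|_F^2\le1$ therefore has at least $2^{p-3}$ terms.
\end{remark}

\section{Conclusion}

The $\lceil\log p\rceil$ binary flattenings control every flattening rank through their ranks, and they control the approximate complex CP rank through their trace norms. In both cases the loss is quasi-polynomial and independent of the sizes of the axes. The number of flattenings is optimal, but the upper bounds do not match Theorem \ref{thm_lower}. In particular, we do not know whether $r(\bt)\le\prod_jr(\bs_j)$ holds for every Boolean combination $\bt$ of the sets $\bs_j$, as the corresponding inequality does for entropy.

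\section*{Appendix}

\subsection*{Proof for Theorem \ref{thm_obstacles}}

By a \emph{link of size $m$} between two axes we mean the unit tensor $m^{-1/2}\sum_{i=1}^me_i\otimes e_i$. In a tensor product of links, the nonzero singular values of a flattening are all equal. Their number is the product of the sizes of the links that the flattening cuts. Unused axes are given size one.

\medskip\noindent{\bf Proof}. For (i), put a link of size $2$ between axes $2i-1$ and $2i$ for every $i\le p/2$. A Tucker or TT flattening cuts at most one link, while the set of odd axes cuts all of them. For (ii), there are fewer than $p$ membership patterns, so two axes belong to exactly the same sets of the family. Put a link of size $m$ between them.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm_lower}}

{\bf Proof}. Let axis $1$ carry $(\CC^r)^{\otimes n}$, and join its $j$th factor to axis $2^{j-1}+1$ by a link of size $r$. The set $\bb_j$ cuts only the $j$th link, and the set $\{1\}$ cuts all $n$ links.\hfill$\Box$

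\subsection*{Proof for Theorem \ref{thm_support}}

Let $U$ be a subspace of $\CC^{d_1}\otimes\cdots\otimes\CC^{d_q}$. A tuple $k\in[d_1]\times\cdots\times[d_q]$ is a \emph{shape} of $U$ if there are linear maps $A_a:\CC^{d_a}\to\CC^{k_a}$ such that $A_1\otimes\cdots\otimes A_q$ maps $U$ onto $\CC^{k_1}\otimes\cdots\otimes\CC^{k_q}$. Surjectivity is a Zariski-open condition on the maps. Hence, if $k$ is a shape of finitely many subspaces, one generic choice of maps works for all of them.

We first prove a multilinear analogue of Pajor's form of the Sauer--Shelah lemma \citep{pajor85}. It can also be read as a statement about generic initial subspaces.

\begin{lemma}\label{lem_shapes}
A nonzero subspace $U$ has at least $\dim U$ shapes. One of them satisfies
\begin{equation*}
\prod_ak_a\ge\frac{\dim U}{\prod_a(1+\ln d_a)}.
\end{equation*}
\end{lemma}

\noindent{\bf Proof}. We use induction on $q$. For $q=1$ the shapes are $1,\ldots,\dim U$. For $q>1$, write each $u\in U$ as $\sum_je_j\otimes u_j$ and put
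\begin{equation*}
U_j=\{u_j:\ u\in U,\ u_1=\cdots=u_{j-1}=0\}.
\end{equation*}
Then $\sum_j\dim U_j=\dim U$. For $k'=(k_2,\ldots,k_q)$, let $J(k')$ be the set of $j$ for which $k'$ is a shape of $U_j$. Choose $A'=A_2\otimes\cdots\otimes A_q$ that is surjective on all these $U_j$. The map $u\mapsto(A'u_j)_{j\in J(k')}$ is then surjective on $U$, because any one component can be prescribed while all earlier components are zero. So $(i,k')$ is a shape of $U$ for every $1\le i\le|J(k')|$. The number of shapes of $U$ is therefore at least
\begin{equation*}
\sum_{k'}|J(k')|=\sum_j\#\{\text{shapes of }U_j\}\ge\sum_j\dim U_j=\dim U.
\end{equation*}
For the second claim, let $v$ be the largest value of $\prod_ak_a$ over all shapes. The number of shapes is at most $\sum_{k}v/\prod_ak_a\le v\prod_a(1+\ln d_a)$, where the sum runs over all tuples.\hfill$\Box$

\medskip
The next lemma contains Theorem \ref{thm_support} and will also be used for Theorem \ref{thm_rank}.

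\begin{lemma}\label{lem_flow}
Let $\bt$ be a nonempty proper subset of $[p]$, and let $U\subseteq\bigotimes_{a\in\bt}\CC^{d_a}$ be the column space of $\W_{\bt}$.
\begin{enumerate}[(a)]
\item For every shape $k$ of $U$, some $w\in B(\W)$ has $w_a=\log k_a$ for all $a\in\bt$.
\item Some $w\in B(\W)$ has $w(\bt)=\log r(\bt)$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}. Put $\gamma=\sum_{a=1}^p\log(1+\ln d_a)$. We first prove (a) up to an error of $\gamma$.

Apply to the axes in $\bt$ the maps that realize $k$. The $\bt$-flattening of the resulting tensor has full row rank $D=\prod_{a\in\bt}k_a$. By Lemma \ref{lem_shapes}, its row space has a shape $(l_b)_{b\notin\bt}$ whose product $D'$ satisfies $2^{-\gamma}D\le D'\le D$. Apply the corresponding maps to the axes in $\neg\bt$, and call the result $\X$. Then $\X_{\bt}$ is a $D\times D'$ matrix of rank $D'$. Set $w_a=\log k_a$ for $a\in\bt$ and $w_b=-\log l_b$ for $b\notin\bt$, so that $0\le w([p])\le\gamma$.

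Fix $\bs$, and write $k(\bs)=\prod_{a\in\bs\cap\bt}k_a$ and $l(\bs)=\prod_{b\in\bs\setminus\bt}l_b$. Maps on single axes do not increase any flattening rank. Hence $\X$ is a sum of at most $r(\bs)$ products of a tensor on $\bs$ with a tensor on $\neg\bs$. The $\bt$-flattening of each product is the Kronecker product of a $k(\bs)\times l(\bs)$ matrix and a $k(\neg\bs)\times l(\neg\bs)$ matrix. It follows that
\begin{equation*}
l(\bs)\,l(\neg\bs)=D'\le r(\bs)\,k(\bs)\,l(\neg\bs),
\end{equation*}
that is, $w(\bs)\ge-\log r(\bs)$. Applying this to $\neg\bs$ as well, we obtain
\begin{equation}
|w(\bs)|\le\log r(\bs)+\gamma\qquad\text{for all }\bs.\label{eq_flow}
\end{equation}

To remove $\gamma$, take the $M$th Kronecker power of $\W$. This is the $p$-way tensor obtained from $\W^{\otimes M}$ by merging the $M$ copies of each axis. Its axes have sizes $d_a^M$ and its flattenings have ranks $r(\bs)^M$. Its error term is $\gamma_M=\sum_a\log(1+M\ln d_a)=o(M)$, and the column space of its $\bt$-flattening is $U^{\otimes M}$.

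For (a), use the shape $(k_a^M)_{a\in\bt}$ of $U^{\otimes M}$. For (b), use a shape whose product is at least $2^{-\gamma_M}r(\bt)^M$, which Lemma \ref{lem_shapes} provides. In either case let $w^{(M)}$ be the vector constructed above. Since $|w_a^{(M)}|\le M\log d_a$, a subsequence of $w^{(M)}/M$ converges. By Eq.~(\ref{eq_flow}) the limit lies in $B(\W)$, and it has the required values on $\bt$.\hfill$\Box$

\medskip
Theorem \ref{thm_support} now follows.

\medskip\noindent{\bf Proof}. The definition of $B(\W)$ gives $w(\bt)\le\log r(\bt)$. Equality is attained by Lemma \ref{lem_flow}(b), or by $w=0$ if $\bt$ is $\emptyset$ or $[p]$. For a maximizer $w$, the identity $w([p])=0$ gives $\log r(\bt)=\sum_{j\ge1}c_jw(\bs_j)\le\sum_{j\ge1}|c_j|\log r(\bs_j)$.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm_rank}}

{\bf Proof}. Merge the axes that have the same membership pattern in $\bs_1,\ldots,\bs_n$, and add an axis of size one for each pattern that does not occur. The axes are now indexed by $a\in\{0,1\}^n$, with $\bs_j=\{a:a_j=1\}$, and $\bt$ is a set of axes. We may assume that $\bt$ is nonempty and proper. Put $\ell_j=\log r(\bs_j)$.

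For $u\in\{0,1\}^n$, let $\mathbf{q}_u=\{a:\langle u,a\rangle\text{ is odd}\}$. This is the symmetric difference of the sets $\bs_j$ with $u_j=1$, so Eq.~(\ref{eq_scsh}) gives $\log r(\mathbf{q}_u)\le\sum_ju_j\ell_j$. The coordinates of any $w\in B(\W)$ sum to zero, so $\sum_a(-1)^{\langle u,a\rangle}w_a=-2w(\mathbf{q}_u)$. With $u$ uniformly distributed, Parseval's identity yields
\begin{equation}
\|w\|_2^2=4\,\EE_u\,w(\mathbf{q}_u)^2\le4\,\EE_u\Big(\sum_ju_j\ell_j\Big)^2=L^2+\sum_j\ell_j^2\le2L^2.\label{eq_parseval}
\end{equation}
Hence $w(\bt)\le\frac12\|w\|_1\le2^{(n-1)/2}L$, and Theorem \ref{thm_support} gives the third bound.

For the first bound, we count the shapes of the column space of $\W_{\bt}$. There are at least $r(\bt)$ of them by Lemma \ref{lem_shapes}. By Lemma \ref{lem_flow}(a) and Eq.~(\ref{eq_parseval}), each satisfies $\sum_{a\in\bt}(\log k_a)^2\le2L^2$. With $\beta=n+2\ge3$, we get
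\begin{equation*}
r(\bt)\le\sum_{k\in\{1,2,\ldots\}^{\bt}}2^{\beta\left(2L^2-\sum_a(\log k_a)^2\right)}
=2^{2\beta L^2}\Big(1+\sum_{i\ge2}2^{-\beta(\log i)^2}\Big)^{|\bt|}.
\end{equation*}
The last sum is at most $\sum_{i\ge2}i^{-\beta}\le2^{-\beta}+2^{1-\beta}/(\beta-1)\le2^{-n-1}$. Since $|\bt|\le2^n$, we conclude that $r(\bt)\le e^{1/2}\,2^{2\beta L^2}$, which implies the first bound.

We prove the second bound by induction on $n$. The case $n=0$ is trivial, since then $r(\bt)=1$. If $n\ge1$ and every $r(\bs_j)$ is at least $2$, then $1\le n\le L$, and the first bound is at most $2L^3+4L^2+1\le7L^3$. Otherwise, say $r(\bs_n)=1$. Then $\W=\W'\otimes\W''$, with factors on $\bs_n$ and $\neg\bs_n$. Every flattening rank of $\W$ is the product of the corresponding ranks of the factors, so $L=L'+L''$. Within each factor, $\bt$ is a Boolean combination of the first $n-1$ sets. Hence $\log r(\bt)\le7(L')^3+7(L'')^3\le7L^3$.

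For the binary family, take $n=\lceil\log p\rceil$ and $L\le n\log r$. Use the first bound if $r\ge2$ and the second if $r=1$.\hfill$\Box$

\subsection*{Proof for Theorem \ref{thm_weights}}

The following lemma is a form of the bound of \citet{razborov92}. We include a short proof.

\begin{lemma}\label{lem_razborov}
If $f$ is a connectivity function and $\bt$ is a Boolean combination of $\bs_1,\ldots,\bs_n$, then $f(\bt)\le\sum_jf(\bs_j)$.
\end{lemma}

\noindent{\bf Proof}. For a set $\bs$, define
\begin{equation*}
f^{\bs}(\mathbf{x})=\tfrac12\big[f(\mathbf{x}\cap\bs)+f(\mathbf{x}\cup\bs)+f(\mathbf{x}\cap\neg\bs)+f(\mathbf{x}\cup\neg\bs)\big]-f(\bs).
\end{equation*}
Each term is submodular in $\mathbf{x}$, complementing $\mathbf{x}$ permutes the four values, and $f^{\bs}(\emptyset)=f^{\bs}(\bs)=0$. So $f^{\bs}$ is a connectivity function. By submodularity, the first two terms sum to at most $f(\mathbf{x})+f(\bs)$, and so do the last two. The two intersection terms sum to at least $f(\mathbf{x})$, and so do the two union terms. Therefore
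\begin{equation*}
f-f(\bs)\le f^{\bs}\le f.
\end{equation*}
Put $f_0=f$ and $f_j=f_{j-1}^{\bs_j}$. Then $f_n$ vanishes on every $\bs_j$. The zeros of a connectivity function are closed under Boolean operations, so $f_n(\bt)=0$. Thus $f(\bt)\le\sum_jf_{j-1}(\bs_j)\le\sum_jf(\bs_j)$.\hfill$\Box$

\medskip
We can now prove Theorem \ref{thm_weights}.

\medskip\noindent{\bf Proof}. Part (i) is Lemma \ref{lem_razborov} for $\bb_1,\ldots,\bb_n$. For (ii), average $f(\bt)\le f(\bs)+f(\bs\triangle\bt)$ over all $\bs\subseteq[p]$. Removing $\emptyset$ and $[p]$ from the average of $f$ can only increase it.

For (iii), draw $\bs_1,\bs_2,\ldots$ independently from $\bm\alpha$, and stop at the first time $\nu$ when every pair of axes has been separated. Then $\Pr(\nu>m)\le\min\{1,p^2e^{-\theta m}\}$, so $\EE\nu\le1+(1+2\ln p)/\theta$. Every $\bt$ is a Boolean combination of $\bs_1,\ldots,\bs_\nu$. Lemma \ref{lem_razborov} and Wald's identity give $f(\bt)\le\EE\nu\cdot\sum_{\bs}\alpha_{\bs}f(\bs)$.\hfill$\Box$

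\subsection*{Proof for Theorem \ref{thm_cp}}

We will expand the tensor one axis at a time, with one default term on each axis. Departures from the default use up entropy, so almost all of the mass lies on terms with few departures. Decreasing an entropy by local measurements is an idea familiar from de Finetti theorems \citep{bh13}. The first stage of Lemma \ref{lem_step} below is a version of the local filtering of \citet{bbps96}.

For a unit tensor $\X$ with entropy function $H_{\X}$, put $\Phi(\X)=2^{-p}\sum_{\bt\subseteq[p]}H_{\X}(\bt)$. Domination, Eq.~(\ref{eq_jensen}) and the concavity of the logarithm give
\begin{equation}
0\le\Phi(\X)\le\max_{\bt}H_{\X}(\bt)\le2c\ln\vertiii{\X}_{\bm\alpha}.\label{eq_potential}
\end{equation}

A \emph{measurement} of axis $a$ is a finite family of matrices $L_o$ that act on this axis and satisfy $\sum_oL_o^*L_o=I$. Outcome $o$ occurs with probability $\pi_o=\|L_o\X\|_F^2$ and leaves the unit tensor $\X_o=L_o\X/\sqrt{\pi_o}$. Outcomes of probability zero are omitted from averages. The following monotonicity properties are standard; see \citet{vw02} for the trace norm.

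\begin{lemma}\label{lem_monotone}
Every measurement satisfies
\begin{equation*}
\sum_o\pi_o\Phi(\X_o)\le\Phi(\X)\qquad\text{and}\qquad\sum_o\pi_o\vertiii{\X_o}_{\bm\alpha}^2\le\vertiii{\X}_{\bm\alpha}^2.
\end{equation*}
\end{lemma}

\noindent{\bf Proof}. If $a\notin\bt$, then $\X_{\bt}\X_{\bt}^*=\sum_o\pi_o(\X_o)_{\bt}(\X_o)_{\bt}^*$. One side of every flattening avoids $a$, so the first inequality follows from the concavity of the von Neumann entropy.

For the second, let $a\in\bs$, transposing if necessary, and take a singular value decomposition $\X_{\bs}=\sum_i\sigma_iu_iv_i^*$. Then $\|(L_o\X)_{\bs}\|_*\le\sum_i\sigma_i\|L_ou_i\|_2$ and $\sum_o\|L_ou_i\|_2^2=1$. Minkowski's inequality gives $(\sum_o\|(L_o\X)_{\bs}\|_*^2)^{1/2}\le\|\X_{\bs}\|_*$. Applying it again to the weighted sum over $\bs$ completes the proof.\hfill$\Box$

\medskip
We need two inequalities for positive semidefinite matrices $\rho,\sigma$ of trace one \citep{watrous18}. With $D(\rho\|\sigma)=\mathrm{tr}\,\rho(\ln\rho-\ln\sigma)$, the Pinsker and Fuchs--van de Graaf inequalities state that
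\begin{equation}
D(\rho\|\sigma)\ge\tfrac12\|\rho-\sigma\|_*^2,\qquad\|\sqrt\rho\sqrt\sigma\|_*\ge1-\tfrac12\|\rho-\sigma\|_*.\label{eq_standard}
\end{equation}

\begin{lemma}\label{lem_two}
Suppose that axis $a$ of a unit tensor $\Y$ has size two and $\Y_{\{a\}}\Y_{\{a\}}^*=I/2$. Measure this axis with the six matrices $zz^*/\sqrt3$, where $z$ ranges over $e_1$, $e_2$, $(e_1\pm e_2)/\sqrt2$ and $(e_1\pm ie_2)/\sqrt2$. Then $\Phi$ decreases by at least $1/18$ in expectation.
\end{lemma}

\noindent{\bf Proof}. Let $(\bs,\bs')$ be an ordered partition of $[p]\setminus\{a\}$, with empty parts allowed. The value of $\Phi$ is the average of $\frac12[H(\bs)+H(\bs')]$ over these partitions. It suffices to show that $H(\bs)+H(\bs')$ decreases by at least $1/9$ in expectation for each of them.

Write $\Y=(e_1\otimes M_1+e_2\otimes M_2)/\sqrt2$. The matrices $M_1,M_2$ have rows indexed by $\bs$ and columns indexed by $\bs'$, and they are orthonormal in the Frobenius inner product. Each outcome has probability $1/6$ and leaves a tensor $z\otimes M$. The six matrices $M$ form three pairs:
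\begin{equation*}
M_1,\ M_2;\qquad(M_1\pm M_2)/\sqrt2;\qquad(M_1\mp iM_2)/\sqrt2.
\end{equation*}
Put $\rho=\frac12(M_1M_1^*+M_2M_2^*)$ and $\rho'=\frac12(M_1^*M_1+M_2^*M_2)$, whose entropies are $H(\bs)$ and $H(\bs')$. For the $k$th pair, we can write $MM^*=\rho\pm\Delta_k$ and $M^*M=\rho'\pm\Delta_k'$. Direct expansion shows that
\begin{equation*}
\Delta_1=\tfrac12(M_1M_1^*-M_2M_2^*),\qquad\Delta_2'+i\Delta_3'=M_1^*M_2.
\end{equation*}
By polar decomposition, $\|M_1^*M_2\|_*=\|\sqrt{M_1M_1^*}\sqrt{M_2M_2^*}\|_*$. The second inequality in Eq.~(\ref{eq_standard}) therefore gives
\begin{equation*}
\|\Delta_1\|_*+\|\Delta_2'\|_*+\|\Delta_3'\|_*\ge1.
\end{equation*}
Exchanging rows and columns gives $\|\Delta_1'\|_*+\|\Delta_2\|_*+\|\Delta_3\|_*\ge1$. By the Cauchy--Schwarz inequality, the squares of these six norms sum to at least $2/3$.

The expected decrease of $H(\bs)$ equals $\frac16\sum_{k,\pm}D(\rho\pm\Delta_k\|\rho)$, which is at least $\frac16\sum_k\|\Delta_k\|_*^2$ by Eq.~(\ref{eq_standard}). The same holds for $H(\bs')$ with $\Delta_k'$. The total decrease is at least $\frac16\cdot\frac23=\frac19$.\hfill$\Box$

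\begin{lemma}\label{lem_step}
Let axis $a$ of a unit tensor $\X$ have size at most $d$. This axis has a measurement by matrices of rank at most one, with a distinguished outcome $0$ and at most $3d^2$ other outcomes, such that
\begin{equation*}
1-\pi_0\le18\Big(\Phi(\X)-\sum_o\pi_o\Phi(\X_o)\Big).
\end{equation*}
\end{lemma}

\noindent{\bf Proof}. Let $\rho=\X_{\{a\}}\X_{\{a\}}^*$ have positive eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$, with orthonormal eigenvectors $e_1,\ldots,e_m$. Let $P_{ij}$ be the orthogonal projector onto the span of $e_i$ and $e_j$. We claim that there are nonnegative numbers $\pi_0$ and $\mu_{ij}$, with total sum one, such that
\begin{equation}
\rho=\pi_0\,e_1e_1^*+\sum_{i<j}\mu_{ij}P_{ij}/2.\label{eq_mixture}
\end{equation}
If $\lambda_1\ge1/2$, take $\pi_0=2\lambda_1-1$ and $\mu_{1j}=2\lambda_j$, and set the other $\mu_{ij}$ to zero. Otherwise take $\pi_0=0$, and divide a circle of length one into arcs of lengths $\lambda_1,\ldots,\lambda_m$. A uniformly random pair of antipodal points meets two different arcs, and it meets arc $i$ with probability $2\lambda_i$. Let $\mu_{ij}$ be the probability that it meets arcs $i$ and $j$. This proves the claim.

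We measure in two stages. With the inverse of $\rho$ taken on its range, the first stage uses
\begin{equation*}
F_0=\sqrt{\pi_0}\;e_1e_1^*\rho^{-1/2},\qquad F_{ij}=\sqrt{\mu_{ij}/2}\;P_{ij}\,\rho^{-1/2},
\end{equation*}
together with the rank-one projectors onto an orthonormal basis of $\ker\rho$. This is a measurement by Eq.~(\ref{eq_mixture}). Outcome $0$ has probability $\pi_0$, and the kernel outcomes have probability zero. Since $F_{ij}\rho F_{ij}^*=\mu_{ij}P_{ij}/2$, outcome $ij$ has probability $\mu_{ij}$. The tensor it leaves satisfies the hypothesis of Lemma \ref{lem_two} on the range of $P_{ij}$. After such an outcome, the second stage applies the measurement of that lemma.

All the composed matrices have rank at most one, and there are at most $6\binom d2+d\le3d^2$ outcomes other than $0$. The first stage does not increase $\Phi$ in expectation, by Lemma \ref{lem_monotone}. The second stage takes place with probability $1-\pi_0$, and it then decreases $\Phi$ by at least $1/18$ in expectation.\hfill$\Box$

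\medskip
With these lemmas we can prove Theorem \ref{thm_cp}.

\medskip\noindent{\bf Proof}. \emph{Step 1: reducing the sizes of the axes.} Put
\begin{equation*}
d=\big\lceil K^{2c}(4p/\varepsilon^2)^{c+1}\big\rceil.
\end{equation*}
For each axis $a$, let $Q_a$ project onto the eigenvectors of $\W_{\{a\}}\W_{\{a\}}^*$ other than the top $d$, with $Q_a=0$ if $d_a\le d$. The corresponding eigenvalues are at most $1/d$. Suppose that $\eta_a=\|Q_a\W\|_F$ is positive. The unit tensor $Q_a\W/\eta_a$ then has $H(\{a\})\ge\ln(d\eta_a^2)$. By Lemma \ref{lem_monotone} for the measurement $\{Q_a,I-Q_a\}$, its GTTN is at most $K/\eta_a$. Eq.~(\ref{eq_potential}) gives $d\eta_a^2\le(K/\eta_a)^{2c}$, and hence $\eta_a^2\le\varepsilon^2/(4p)$.

Let $\W'=\prod_a(I-Q_a)\W$. The projectors commute, so $\|\W-\W'\|_F^2\le\sum_a\eta_a^2\le\varepsilon^2/4$ and $3/4\le\|\W'\|_F^2\le1$. Each projector can only decrease the GTTN. Thus $\X^{(0)}=\W'/\|\W'\|_F$ satisfies $\vertiii{\X^{(0)}}_{\bm\alpha}^2\le2K^2$. We regard it as a tensor whose axes have size at most $d$.

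\medskip
\emph{Step 2: measuring every axis.} For $a=1,\ldots,p$, apply Lemma \ref{lem_step} to axis $a$ of the current tensor $\X^{(a-1)}$, and call the result $\X^{(a)}$. Let $N$ be the total number of outcomes other than $0$, and put $Z_a=\vertiii{\X^{(a)}}_{\bm\alpha}^2$. By Lemma \ref{lem_monotone}, $(Z_a)$ is a nonnegative supermartingale with $Z_0\le2K^2$. Summing the inequality of Lemma \ref{lem_step} over the remaining steps and using Eq.~(\ref{eq_potential}), we get
\begin{equation}
\EE\big[\text{number of nonzero outcomes after step }a\ \big|\ \text{first $a$ outcomes}\big]\le18\,\Phi(\X^{(a)})\le18c\ln Z_a.\label{eq_remaining}
\end{equation}

\medskip
\emph{Step 3: the tail of $N$.} For an integer $t\ge0$, put $q_t=\Pr(N\ge t)$ and suppose that $q_t>0$. Let $\tau\in\{0,\ldots,p\}$ be the first time at which $t$ nonzero outcomes have occurred, with $\tau=p$ if this never happens. The event $\{N\ge t\}$ is determined at time $\tau$, and $\EE Z_\tau\le2K^2$ by optional stopping. For every positive integer $h$, Eq.~(\ref{eq_remaining}) and Jensen's inequality give
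\begin{equation*}
h\,q_{t+h}\le\EE\big[(N-t)\mathbf{1}_{N\ge t}\big]\le18c\,\EE\big[\mathbf{1}_{N\ge t}\ln Z_\tau\big]\le18c\,q_t\ln\frac{2K^2}{q_t}.
\end{equation*}
Choose
\begin{equation*}
\delta=\varepsilon^2/4,\qquad h=\big\lceil36c\ln(2K^2/\delta)\big\rceil,\qquad T=h\,\big\lceil\log(1/\delta)\big\rceil.
\end{equation*}
Then $q_{t+h}\le q_t/2$ whenever $q_t\ge\delta$. Since $q_0=1$ and $q_t$ is nonincreasing, it follows that $q_T\le\delta$.

\medskip
\emph{Step 4: the decomposition.} After an outcome of probability zero, let the remaining axes be measured in arbitrary orthonormal bases. Every string $\mathbf{o}=(o_1,\ldots,o_p)$ of outcomes now determines matrices $L_{o_1},\ldots,L_{o_p}$, each of which may depend on the earlier outcomes. Put
\begin{equation*}
E_{\mathbf{o}}=L_{o_1}^*L_{o_1}\otimes\cdots\otimes L_{o_p}^*L_{o_p}.
\end{equation*}
These operators are positive semidefinite. Summing over $o_p,\ldots,o_1$ in that order shows that $\sum_{\mathbf{o}}E_{\mathbf{o}}=I$. The string $\mathbf{o}$ has probability $\langle\X^{(0)},E_{\mathbf{o}}\X^{(0)}\rangle$. Each factor of $E_{\mathbf{o}}$ has rank at most one, so $E_{\mathbf{o}}\W'$ is either zero or a rank-one tensor.

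Let the $\mathcal{U}_i$ be the nonzero tensors $E_{\mathbf{o}}\W'$ for which $\mathbf{o}$ has fewer than $T$ nonzero entries. Let $G$ be the sum of $E_{\mathbf{o}}$ over the strings with at least $T$ nonzero entries. Since $0\preceq G\preceq I$,
\begin{equation*}
\Big\|\W'-\sum_i\mathcal{U}_i\Big\|_F^2=\|G\W'\|_F^2\le\langle\W',G\W'\rangle\le q_T\le\varepsilon^2/4.
\end{equation*}
Together with Step 1, this gives $\|\W-\sum_i\mathcal{U}_i\|_F\le\varepsilon$. In the same way, $\sum_i\|\mathcal{U}_i\|_F^2\le\sum_{\mathbf{o}}\langle\W',E_{\mathbf{o}}\W'\rangle\le1$.

A string is specified by the positions and labels of its nonzero entries, so
\begin{equation*}
R\le\sum_{j<T}(3pd^2)^j\le(3pd^2)^T.
\end{equation*}
Finally, $T=O(c\log(2/\varepsilon)\log(2K/\varepsilon))$ and $\log(3pd^2)=O(c\log(2pK/\varepsilon))$, which proves the stated bound.\hfill$\Box$

\subsection*{Proof for Corollary \ref{cor_convex}}

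{\bf Proof}. Let $\X$ have CP rank $R_\varepsilon$ and lie within $\varepsilon$ of $\W$. The orthogonal projection of $\W$ onto the line spanned by $\X$ is also within $\varepsilon$ of $\W$, and its Frobenius norm is at most one. Eq.~(\ref{eq_easy}) gives $K_\varepsilon\le\sqrt{R_\varepsilon}$.

For the other inequality, let $\Y$ attain $K_\varepsilon$. Then $1/2\le\|\Y\|_F\le3/2$, so $K_\varepsilon\ge1/2$ and $pK_\varepsilon/\varepsilon\ge2$. Apply Theorem \ref{thm_cp} to $\Y/\|\Y\|_F$ with $c=\lceil\log p\rceil$, norm bound $2K_\varepsilon$ and error $\varepsilon/2$. After rescaling, the resulting sum is within $\varepsilon$ of $\Y$, and hence within $2\varepsilon$ of $\W$. It has $\exp(O(\log^5(pK_\varepsilon/\varepsilon)))$ terms.\hfill$\Box$

\end{document}
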